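# On the Failure of the Expectation-Maximization Algorithm for Two Gaussians with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expectation-Maximization (EM) algorithm is known to recover a balanced mixture of two Gaussians with known covariance from almost every initialization. In applications the variances are estimated as well, and it has been open whether the guarantee survives. We show that it does not, even in one dimension and with infinitely many samples. For almost every two-component Gaussian mixture, adding enough Gaussian noise creates a spurious strict local maximum of the population likelihood. We then determine where EM converges when it starts near the best single Gaussian: it finds the ground truth on one side of a critical initial weight, and the spurious maximum on the other. In particular, for $0.8\,\mathcal N(0,1)+0.2\,\mathcal N(\mu,1)$ with small $\mu>0$, EM initialized by splitting the data at its mean is inconsistent. Finally, a sixth moment condition detects the failure, and two suitably initialized runs recover the ground truth.

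## 1. Introduction

Fitting two Gaussians with unknown weights, means and variances is the oldest problem in mixture modeling [1], and the EM algorithm [2] is the standard way to solve it. The likelihood of a finite sample can have arbitrarily many critical points [3]. The basic question is therefore whether spurious optima persist in the population limit of a correctly specified model [4].

For three or more components they do [5]. For two components with known covariance, the results are largely positive. EM converges globally for balanced mixtures of Gaussians [6, 7], and its least-squares form does so for Laplacian [8] and rotation invariant log-concave [9] components. Fixed unequal weights can create a spurious optimum, but [10] shows that estimating the weights removes it. Recently, [11] proved global convergence for Gaussian location mixtures on the line with free weights. A shared unknown variance is analyzed in [12], for data drawn from a single Gaussian. To our knowledge, the question has remained open for Pearson's original model, in which each component has its own unknown variance.

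In this work we answer it negatively. Two ideas in Barazandeh and Razaviyayn [8] are related to our analysis. The first, which also appears in [7], is that every parameter is a fixed point of EM for its own distribution, so an EM step can be estimated by varying the data distribution. The second, which we adopt in Section 5, is that a spurious optimum is exposed by a moment condition that it violates. Our proof expresses an EM step through the violated moment conditions. When the components overlap heavily, EM satisfies the first four conditions while barely moving the weight. It then uses the weight to satisfy the fifth. This last equation generically has exactly two solutions, and the initial weight decides which one is found.

Several ingredients have precedents. Pearson [1] already found two mixtures fitting five moments of his data, and [13] studies the solutions of his equations. Six moments identify the mixture [14], and [15] adds noise to a pair with five equal moments to obtain a sample complexity lower bound. For known covariance, [16] relates high-noise likelihoods to moment matching, and [17] uses moment coordinates to analyze orbit recovery landscapes. Our contribution is to show that Pearson's second solution yields a local maximum of the likelihood and to determine when EM converges to it.

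## 2. Problem Formulation

We fit the density
$$p_\vartheta(x)=w_-\,\mathcal N(x;\mu_-,v_-)+w_+\,\mathcal N(x;\mu_+,v_+),\qquad w_-+w_+=1,$$
with all five parameters free, to a density $q$ of the same form. Maximizing the population likelihood is equivalent to minimizing
$$\mathcal E(\vartheta)=\mathrm{KL}(q\,\|\,p_\vartheta).$$
Gaussian mixtures are identifiable [18], so $\mathcal E$ vanishes only at the ground truth, up to labels.

Let $\gamma_\pm=w_\pm\mathcal N(\cdot\,;\mu_\pm,v_\pm)/p_\vartheta$. The EM update $\vartheta'=M(\vartheta,q)$ is defined by
$$w'_\pm\big(1,\ \mu'_\pm,\ \mu_\pm'^2+v'_\pm\big)=\int(1,x,x^2)\,\gamma_\pm(x)\,q(x)\,dx.\tag{1}$$
It is continuous and strictly decreases $\mathcal E$ unless $\vartheta'=\vartheta$. It is also *self-consistent*: $M(\vartheta,p_\vartheta)=\vartheta$.

EM commutes with affine changes of $x$, so we assume that $q$ has mean $0$ and variance $1$. Adding the two equations in (1) shows that the fitted mixture has the same mean and variance after one step. We parametrize such mixtures by $\theta=(s,m,b)$. Let $Z\in\{z_-,z_+\}$, with $z_-<z_+$, have mean $0$, variance $1$ and third moment $s$, so that
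$$w_+=\Pr(Z=z_+)=\tfrac12\Big(1-\frac{s}{\sqrt{s^2+4}}\Big).$$
Given $Z$, draw $x\sim\mathcal N(mZ,\ 1-m^2+bZ)$. Thus $s$ encodes the weights, $m$ the difference of the means, and $b$ the difference of the variances.

The cumulant generating function is $\log\mathbb E e^{Z(mt+bt^2/2)}+(1-m^2)t^2/2$. The fourth and fifth cumulants of $Z$ are $s^2-2$ and $s^3-8s$. Hence the mixture has cumulants
$$\begin{aligned}
\kappa_3&=3mb+sm^3,\\
\kappa_4&=3b^2+6sm^2b+(s^2-2)m^4,\\
\kappa_5&=15smb^2+10(s^2-2)m^3b+(s^3-8s)m^5.
\end{aligned}\tag{2}$$
For every $j\ge3$ we have $\kappa_j(s,\tau m,\tau^2b)=\tau^j\kappa_j(s,m,b)$.

We fix a *shape* $(s^*,m^*,b^*)$ and take the ground truth to be
$$\theta^*=(s^*,\varepsilon m^*,\varepsilon^2b^*)$$
for small $\varepsilon>0$. This is the result of adding independent Gaussian noise to a fixed mixture and standardizing. Write $k_j=\kappa_j(s^*,m^*,b^*)$ and assume $k_3\ne0$. By reflecting $x$ and exchanging labels, we may take $k_3>0$ and $m^*>0$.

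The violations of the moment conditions are $r_j=\varepsilon^jk_j-\kappa_j(\theta)$, and $r=(r_3,r_4,r_5)$. We also set
$$\delta=(m^4+b^2)^{1/4},\qquad \rho=\max\{\delta,\varepsilon\},\qquad R=|r|+\rho^6.$$
All estimates are for $|s|\le S$, where $S$ is fixed and as large as needed. The positive constants $c,C$ may depend on the shape, on $S$, and on other fixed parameters of a statement, but never on $\varepsilon$ or the iteration. Gradients are taken with respect to $\theta$.

## 3. Likelihood for the Case of Unknown Variances

We begin with two lemmas on the moment conditions.

**Lemma 1.** *(a) The matrix $J=\partial(\kappa_3,\kappa_4)/\partial(m,b)$ satisfies $\det J\ge18\delta^4$, and*
$$\delta\le C\big(|\kappa_3|^{1/3}+|\kappa_4|^{1/4}\big).$$
*(b) The map $(s,m,b)\mapsto(s,\kappa_3,\kappa_4)$ is a diffeomorphism from $\{m>0,\kappa_3>0\}$ onto $\mathbb R\times(0,\infty)\times\mathbb R$.*

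**Proof.** From (2), $\det J=18b^2+(6s^2+24)m^4$. Homogeneity gives $J(m,2b)^\top=(3\kappa_3,4\kappa_4)^\top$, so $(\kappa_3,\kappa_4)\neq0$ when $\delta=1$. Compactness and scaling prove (a).

For (b), fix $s$ and $\kappa_3>0$ and eliminate $b$:
$$\kappa_4=\frac{\kappa_3^2}{3m^2}+\frac43\kappa_3sm-\Big(2+\frac{2s^2}3\Big)m^4.$$
The derivative of the right side in $m$ is $-\frac2{3m^3}\big[(\kappa_3-sm^3)^2+(3s^2+12)m^6\big]<0$. It therefore decreases from $+\infty$ to $-\infty$ on $m>0$. So the map is bijective, and its derivative is invertible by (a). ∎

For each $s$ there is thus a unique point $\Gamma(s)=(s,m(s),b(s))$ with $m(s)>0$, $\kappa_3=k_3$ and $\kappa_4=k_4$. Along this curve the fifth moment condition reads $f(s)=0$, where
$$f(s)=\kappa_5(\Gamma(s))-k_5.$$

**Lemma 2.** *We have $f(s)\to-\infty$ as $|s|\to\infty$. Moreover, $f'$ has exactly one zero $s_c$, with $f'>0$ to its left and $f'<0$ to its right.*

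**Proof.** By homogeneity we may assume $k_3=1$. On the surface $\{m>0,\kappa_3=1\}$ use the coordinates $a=m^2$ and $y=mb$, so that $s=(1-3y)a^{-3/2}$. Then (2) becomes
$$\kappa_4=\frac{1-6y^2}a-2a^2,\qquad \kappa_5=\frac{1+y-18y^2+18y^3}{a^2}-4a(2-y).$$
The curve $\Gamma$ is the bounded set
$$6y^2+2a^3+k_4a=1,\qquad a>0.\tag{3}$$
Hence $|s|\to\infty$ forces $a\to0$ and $y^2\to1/6$. At $y=\pm1/\sqrt6$ the numerator in $\kappa_5$ equals $-2\pm4/\sqrt6$, which is negative for both signs. This proves the first claim. It remains to show that $f'$ has at most one zero.

The zeros of $f'$ are the points of $\Gamma$ at which
$$\det\frac{\partial(\kappa_4,\kappa_5)}{\partial(a,y)}=-\frac{(4a^3+1-6y+18y^2)^2-216y^4}{a^4}$$
vanishes. Since $1-6y+18y^2>0$, this happens exactly when
$$4a^3=\psi(y):=6y-1-\nu y^2,\qquad \nu=18-6\sqrt6\in(3,3.4).\tag{4}$$
Equation (4) describes an arc over the interval $\{\psi>0\}\subset(0,6/\nu)$. On this arc, $\kappa_4$ is a positive multiple of $H\psi^{-1/3}$, where $H(y)=3-6y-(12-\nu)y^2$. Using $\nu y<6$, we get
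$$3H'\psi-H\psi'=y^2\big[(12-\nu)(4\nu y-30)+6\nu\big]<12y^2(\nu-6)<0.$$
So $\kappa_4$ is strictly monotone along the arc and takes the value $k_4$ at most once. ∎

Call the shape *generic* if $k_3\ne0$ and $s^*\ne s_c$. Since $s_c$ depends only on $(k_3,k_4)$, Lemma 1(b) shows that almost every shape is generic. We assume this from now on. Then $f$ has exactly two zeros, $s^*$ and $s^\dagger$, on opposite sides of $s_c$.

The next lemma relates the EM step to the moment conditions.

**Lemma 3.** *There is $\rho_0>0$ such that the following holds for $\rho\le\rho_0$. Let $\theta'=M(\theta,q)$ and $(\Delta s,\Delta m,\Delta b)=\theta'-\theta$. Then*
$$\mathcal E=\sum_{j=3}^5\frac{r_j^2}{2\,j!}+O(\rho^3R^2+\rho^{12}),\qquad c|r|\le\sqrt{\mathcal E}\le CR,\qquad R\le C\rho^3,\tag{5}$$
$$|\Delta s|\le C\delta(\delta^2|r_3|+\delta^3R),\qquad|\Delta m|\le C\delta^2R,\qquad|\Delta b|\le C\delta R,\tag{6}$$
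$$|\nabla\mathcal E|\ge c(\delta^2|r_3|+\delta^3|r_4|)-C\delta^4R,\qquad|\nabla\mathcal E|\ge\tfrac12|mr_3|-C\delta^2R,\tag{7}$$
$$\mathcal E(\theta)-\mathcal E(\theta')\ge c|\nabla\mathcal E(\theta)|^2.\tag{8}$$

**Proof.** Let $\phi$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. Write $p_\theta=(1+P)\phi$ and $q=(1+Q)\phi$. For functions of $x$, the notation $O(\cdot)$ will hide a factor $e^{\zeta x^2}$. Shrinking $\rho_0$ makes $\zeta$ as small as needed, so all products below are integrable against $\phi$.

Put $(m,b)=(\delta\bar m,\delta^2\bar b)$. The ratio $G$ of a component density to $\phi$ is smooth in $(\delta,s,\bar m,\bar b)$. It is $O(1)$, and so are its reciprocal and its derivatives of any fixed order. The identity
$$\int e^{tx-t^2/2}G\phi=\exp\big(\bar mz\,\delta t+(\bar bz-\bar m^2)(\delta t)^2/2\big)$$
shows that $\int\mathrm{He}_jG\phi$ is proportional to $\delta^j$. Hence the $j$-th Taylor coefficient of $G$ in $\delta$ is a multiple of $\mathrm{He}_j$. A standardized distribution has $\mathbb E\,\mathrm{He}_j=\kappa_j$ for $j=3,4,5$, so
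$$P=\sum_{j=3}^5\frac{\kappa_j}{j!}\mathrm{He}_j+O(\delta^6),\qquad Q-P=\sum_{j=3}^5\frac{r_j}{j!}\mathrm{He}_j+O(\rho^6)=O(R).\tag{9}$$
The remainders are orthogonal to all polynomials of degree at most $5$. The first expansion may be differentiated in $(s,\bar m,\bar b)$.

*Proof of (5).* Taylor's theorem gives $\mathcal E=\int\phi\,(Q-P)^2/(2\xi)$, with $\xi(x)$ between $1+P$ and $1+Q$. Since $1/\xi=1+O(\rho^3)$, the expansion and the upper bounds follow from (9) and (2). Also, by Cauchy–Schwarz,
$$|r_j|=\Big|\int(q-p_\theta)\mathrm{He}_j\Big|\le C\|\sqrt q-\sqrt{p_\theta}\|_2\le C\sqrt{\mathcal E}.$$

*Proof of (6).* By self-consistency, one EM step changes
$$\big(w_+,\ \ m\sqrt{w_+w_-},\ \ (sm^2+b)\sqrt{w_+w_-}\big)\qquad\text{by}\qquad\int(1,\ x,\ x^2-1)\,\gamma_+\,(q-p_\theta).$$
We have $\gamma_+=w_+G/(1+P)=\sum_{j=0}^3c_j\delta^j\mathrm{He}_j+O(\delta^4)$, with bounded $c_j$. Moreover, $q-p_\theta$ integrates to zero against quadratics. The three integrals are therefore $O(\delta^3|r_3|+\delta^4R)$, $O(\delta^2R)$ and $O(\delta R)$. The weights are bounded away from zero, so (6) follows.

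*Proof of (7).* We may assume $\delta>0$. Since $\int\phi\,\nabla P=0$, we have $\nabla\mathcal E=-\int\phi\,(Q-P)\nabla P/(1+P)$. By (9),
$$-\begin{pmatrix}\delta\,\partial_m\mathcal E\\ \delta^2\,\partial_b\mathcal E\end{pmatrix}=J(s,\bar m,\bar b)^\top\begin{pmatrix}\delta^3r_3/6\\ \delta^4r_4/24\end{pmatrix}+O(\delta^5R).$$
This matrix has a bounded inverse by Lemma 1(a), which gives the first inequality. The second row gives the second.

*Proof of (8).* The decrease of $\mathcal E$ is at least the increase of the expected complete log-likelihood that the M-step maximizes [2]. That function has gradient $-\nabla\mathcal E(\theta)$ at $\theta$. Its gradient and Hessian are bounded on a ball of fixed radius. A gradient step with a small fixed step size thus increases it by $c|\nabla\mathcal E|^2$, and the M-step does at least as well. ∎

**Lemma 4.** *Let $\sigma\in\{s^*,s^\dagger\}$ and $L>0$. Let $I$ be a compact interval with $\sigma$ in its interior and $s_c\notin I$. Define*
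$$V=\{\theta:\ s\in I,\ m>0,\ |r|\le L\varepsilon^5\}.$$
*For all small $\varepsilon$:*

*(a) On $V$, we have $(s,m/\varepsilon,b/\varepsilon^2)=\Gamma(s)+O(\varepsilon)$ and $r_5=-\varepsilon^5(f(s)+O(\varepsilon))$.*

*(b) $\mathcal E$ has exactly one stationary point $\theta^\sigma$ in $V$. It is the unique minimizer on $V$ and satisfies $|r|=O(\varepsilon^6)$, $\mathcal E=O(\varepsilon^{12})$ and $s=\sigma+O(\varepsilon)$.*

**Proof.** The rescaled point in (a) has cumulants $u_j=k_j-r_j/\varepsilon^j$. On $V$ we have $(u_3,u_4)=(k_3,k_4)+O(\varepsilon)$, so (a) follows from Lemma 1(b).

Since $f'\ne0$ on a neighborhood of $I$, the rescaled parameter is a smooth function of $u=(u_3,u_4,u_5)$ on a fixed compact box. The box can be chosen so that its interior covers $V$ for all small $\varepsilon$. We may therefore use $\kappa_j=\varepsilon^ju_j$ as coordinates. Let $W$ be the convex part of the box on which $|r|\le L\varepsilon^5$.

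The remainder of $P$ in (9) and its first two derivatives in $u$ are $O(\varepsilon^6)$. In the coordinates $\kappa_j$, this gives $\partial_jP=\mathrm{He}_j/j!+O(\varepsilon)$ and $\partial_i\partial_jP=O(\varepsilon^{-4})$. On $W$ we also have $Q-P=O(\varepsilon^5)$. Therefore
$$\partial_i\partial_j\mathcal E=\int\phi\,\frac{(1+Q)\,\partial_iP\,\partial_jP}{(1+P)^2}-\int\phi\,\frac{(Q-P)\,\partial_i\partial_jP}{1+P}=\frac{\mathbf 1_{i=j}}{j!}+O(\varepsilon).$$
So $\mathcal E$ is strictly convex on $W$. At $r=0$ it is $O(\varepsilon^{12})$ by (5), so its minimizer has $|r|=O(\varepsilon^6)$. This minimizer has $s=\sigma+O(\varepsilon)$ and lies in the interior of $V$, which proves (b). ∎

By uniqueness, $\theta^\sigma$ does not depend on $I$ or $L$ once $\varepsilon$ is small. For $\sigma=s^*$ it is the ground truth. For $\sigma=s^\dagger$ we denote it by $\theta^\dagger$.

**Theorem 1.** *For every generic shape and all small $\varepsilon$, the point $\theta^\dagger$ is a strict local maximum of the population likelihood in all five parameters, and it is not a global maximum. Moreover, in every dimension $d\ge1$ there is a nonempty open set of two-component Gaussian mixtures whose population likelihood, over all weights, means and covariance matrices, has a spurious local maximum.*

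**Proof.** By (5) and (6), the point $M(\theta^\dagger,q)$ has $s\in I$, $m>0$ and $|r|\le C\sqrt{\mathcal E(\theta^\dagger)}=O(\varepsilon^6)$. It thus lies in $V$. Since $\theta^\dagger$ is the unique minimizer there, it is a fixed point of EM.

Now let $\vartheta\ne\theta^\dagger$ be a nearby five-dimensional parameter. By continuity, $\vartheta'=M(\vartheta,q)\in V$, so
$$\mathcal E(\vartheta)\ge\mathcal E(\vartheta')\ge\mathcal E(\theta^\dagger).$$
Equality in both places would imply $\vartheta=\vartheta'=\theta^\dagger$. Hence the local optimum is strict. The right-hand components of $\theta^\dagger$ and $\theta^*$ have different weights, so $\mathcal E(\theta^\dagger)>0$.

In dimension $d$, take the ground truth $q\otimes\mathcal N(0,I_{d-1})$. The divergence to any fitted mixture is at least the divergence between the first marginals. Equality holds only if, under the fit, the other coordinates are standard normal and independent of the first. By identifiability, $p_{\theta^\dagger}\otimes\mathcal N(0,I_{d-1})$ is a strict local minimizer with positive divergence. After any small change of the ground truth, the minimum over a small ball around it is still positive and still attained in the interior. ∎

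## 4. EM for the Case of Unknown Variances

Let $\theta_t=(s_t,m_t,b_t)$ be the EM iterates and $e_t=\sqrt{\mathcal E(\theta_t)}$. We first consider initializations near the best single Gaussian:
$$2\varepsilon\le m_0\le\bar\delta,\qquad|b_0|\le Bm_0^2.\tag{10}$$
Here $B$ is fixed and $\bar\delta$ is small. The constants below do not depend on $\bar\delta$. In the next two lemmas we assume (10) and $|s_t|\le S$ for $t\le T$.

The first lemma shows that the fitted means neither merge nor cross.

**Lemma 5.** *If $\bar\delta$ is small enough, then $m_t\ge c\varepsilon$ and $\rho_t\le C\bar\delta^{3/4}$ for all $t\le T$.*

**Proof.** By (5), $e_0\le Am_0^3$ for a constant $A\ge1$. If $\rho_t\le\rho_0$, then $|r|\le Ce_t\le C\bar\delta^3$, and Lemma 1(a) gives $\rho_t\le C\bar\delta^{3/4}$. Then (6) gives $\rho_{t+1}\le\rho_0$. This proves the second claim by induction.

For the first claim, consider the property
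$$m_t\ge\varepsilon,\qquad e_t\le8Am_t^3.\tag{11}$$
It implies $|\kappa_3|\le Cm_t^3$. Hence $|b_t|\le Cm_t^2$, $\rho_t\le Cm_t$, and $|m_{t+1}-m_t|\le Cm_t^5$. It also implies $|r_4|+|r_5|+\rho_t^6\le Cm_t^4$.

Since $e_t\le CR$, there is a constant $A'$ such that (11) and $e_t>A'm_t^4$ together imply $|r_3|\ge R/2$. Call a time with $e_t>A'm_t^4$ *fast*. At a fast time satisfying (11), the second inequality in (7) gives $|\nabla\mathcal E|\ge cm_tR$. By (8), (5) and (6),
$$e_t-e_{t+1}\ge\frac{e_t^2-e_{t+1}^2}{2e_t}\ge cm_t^2R\ge c|m_{t+1}-m_t|.\tag{12}$$

Let $t_1$ be the first time at which $e_t\le16A'\varepsilon^4$, possibly infinite. We prove (11) for $t\le\min\{t_1,T\}$ by induction. It holds at time $0$. Suppose it holds up to a time $t<\min\{t_1,T\}$. Let $t'\le t$ be the last time that is not fast, or $0$ if there is none.

We have $e_{t'}\le Am_{t'}^3$ and $m_{t'}\ge2\varepsilon$. For $t'=0$ this follows from (10), and otherwise from $16A'\varepsilon^4<e_{t'}\le A'm_{t'}^4$. Summing (12) over the times after $t'$ gives
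$$|m_{t+1}-m_{t'}|\le Cm_{t'}^5+Ce_{t'}\le m_{t'}/2.$$
Together with $e_{t+1}\le e_{t'}$, this proves (11) at time $t+1$.

For $t\ge t_1$ we have $|r|\le C\varepsilon^4$. Thus $\kappa_3\ge k_3\varepsilon^3/2$ and, by Lemma 1(a), $\delta_t\le C\varepsilon$. Since $|\kappa_3|\le C|m_t|\delta_t^2$, we obtain $|m_t|\ge c\varepsilon$. Each step changes $m_t$ by $O(\varepsilon^5)$, so it stays positive. ∎

Fix $\eta\in(0,1]$. Call $\theta$ *settled* if $|r_3|+|r_4|\le\eta\rho^5$. The next lemma shows that the weight is almost frozen at all other points. Its proof is a path length argument of Łojasiewicz type [19].

**Lemma 6.** *If $\bar\delta$ is small enough in terms of $\eta$, then no unsettled point with $\delta>0$ and $\rho\le C\bar\delta^{3/4}$ is stationary, and*
$$\sum_{t<T:\ \theta_t\text{ unsettled}}|s_{t+1}-s_t|\le C_\eta\bar\delta.$$

**Proof.** Since $|r_5|\le C\rho^5$, an unsettled point has $R\le(C/\eta)(|r_3|+|r_4|)$. The first inequality in (7) then yields
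$$|\nabla\mathcal E|\ge c_\eta(\delta^2|r_3|+\delta^3R)>0.$$
In particular, $|\nabla\mathcal E|\ge c_\eta\delta^3\sqrt{\mathcal E}$, and $|\Delta s|\le C_\eta\delta|\nabla\mathcal E|$ by (6).

Write $\mathcal E_t=e_t^2$. Lemma 5 gives $\rho_t\le C\delta_t$, so $\mathcal E_t\le C\delta_t^6$. At an unsettled iterate, (8) and concavity give
$$|s_{t+1}-s_t|\le C_\eta\frac{\mathcal E_t-\mathcal E_{t+1}}{\delta_t^2\sqrt{\mathcal E_t}}\le C_\eta\frac{\mathcal E_t-\mathcal E_{t+1}}{\mathcal E_t^{5/6}}\le C_\eta\big(\mathcal E_t^{1/6}-\mathcal E_{t+1}^{1/6}\big).$$
As $\mathcal E_t$ is nonincreasing, the sum is at most $C_\eta\mathcal E_0^{1/6}\le C_\eta\bar\delta$. ∎

**Theorem 2.** *Fix a generic shape, $B>0$ and $\bar s\ne s_c$. There is $\bar\delta>0$ such that the following holds whenever (10) is satisfied and $|s_0-\bar s|\le\bar\delta$. If $\bar s$ and $s^*$ lie on the same side of $s_c$, then EM converges to the ground truth $\theta^*$. Otherwise it converges to the spurious maximum $\theta^\dagger$.*

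The radius $\bar\delta$ does not depend on $\varepsilon$, so the set of bad initializations does not shrink as $\varepsilon\to0$.

**Proof.** Let $\sigma$ be the zero of $f$ on the same side of $s_c$ as $\bar s$. Set $\alpha=\min\{\bar s,\sigma\}$ and $\beta=\max\{\bar s,\sigma\}$. Choose $h>0$ so that $I=[\alpha-4h,\beta+4h]$ avoids $s_c$. On $I$, the function $|f|$ increases strictly as $s$ moves away from $\sigma$. We choose $\eta$ next and $\bar\delta$ last. Below, $o(1)$ refers to $\bar\delta\to0$.

*Step 1: settled points.* Consider a settled point with $s\in I$, $m>0$ and $\rho\le C\bar\delta^{3/4}$. Lemma 1(a) gives $\delta\le C(\varepsilon+\rho^{5/4})$. Hence $\rho\le K\varepsilon$, where $K$ does not depend on $\eta$. The point therefore lies in the set $V$ of Lemma 4 for a fixed $L$. By (5) and Lemma 4(a),
$$\mathcal E\le\varepsilon^{10}\Big(\frac{f(s)^2}{240}+K^{10}\eta^2+o(1)\Big).\tag{13}$$

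*Step 2: the weight is confined.* Suppose that $s_t$ leaves $[\alpha-3h,\beta+3h]$ for the first time at $T$. We treat an exit to the right; the other case is symmetric. Each step has size $o(1)$, so $s_T\in I$ and Lemmas 5 and 6 apply.

The steps before $T$ that start in $[\beta+h,\beta+2h]$ have total length at least $h-o(1)$. By Lemma 6, one of them starts at a settled point. Since $\mathcal E_t$ is nonincreasing, (13) gives
$$\mathcal E_T\le\varepsilon^{10}\Big(\frac{f(\beta+2h)^2}{240}+K^{10}\eta^2+o(1)\Big).$$
By (5), this places $\theta_T$ in $V$, after enlarging $L$ by a constant factor. Then (5) and Lemma 4(a) give
$$\mathcal E_T\ge\varepsilon^{10}\Big(\frac{f(\beta+3h)^2}{240}-o(1)\Big).$$
These bounds contradict each other when $\eta$ and then $\bar\delta$ are small.

*Step 3: convergence.* By Step 2 and Lemma 5, the iterates stay in a compact set on which $s\in I$ and $m\ge c\varepsilon$. Every limit point is stationary by (8). It is therefore settled by Lemma 6, and lies in $V$ by Step 1. By Lemma 4(b), it equals $\theta^\sigma$. ∎

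Common initializations are far from a single Gaussian but nearly symmetric. Self-consistency reduces this case to the previous one. Rates for the recursion in the next lemma are studied in [12].

**Lemma 7.** *If $q=\phi$ and $\theta_0=(0,m_0,0)$ with $0<m_0<1$, then $\theta_t=(0,m_t,0)$ with $m_t>0$ and $m_t\to0$.*

**Proof.** Symmetry preserves $s=b=0$. With $\lambda=m/(1-m^2)$, the update is $m'=\int x\tanh(\lambda x)\,\phi>0$. Self-consistency gives
$$m-m'=\int x\tanh(\lambda x)\,(p_\theta-\phi).$$
Both $\log\cosh(\lambda x)$ and $x\tanh(\lambda x)$ are strictly concave functions of $u=x^2$. This follows termwise from the product $\cosh z=\prod_{n\ge1}\big(1+z^2/((n-\frac12)^2\pi^2)\big)$ and its logarithmic derivative. In particular, $\log(p_\theta/\phi)$ is strictly concave in $u$.

Since $p_\theta-\phi$ integrates to zero against $1$ and $u$, it changes sign at least twice. Its sign pattern in $u$ is thus $-,+,-$. Subtract from $x\tanh(\lambda x)$ the affine function of $u$ that agrees with it at the two sign changes. The integral is unchanged and the integrand becomes positive almost everywhere. Hence $m'<m$ on $(0,1)$, and continuity forces $m_t\to0$. ∎

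To *split the data at a threshold* means to initialize the components with the masses, means and variances of the data on its two sides.

**Theorem 3.** *Fix $0<w\le1/5$ and let the ground truth be $(1-w)\,\mathcal N(0,1)+w\,\mathcal N(\mu,1)$. Initialize by splitting at a threshold that tends to $0$ with $\mu$, such as the mean or the median. For all small $\mu>0$, population EM converges to the spurious maximum $\theta^\dagger$.*

*For each such $\mu$, EM on $n$ samples, split at a strongly consistent estimate of that threshold, is inconsistent. Given any neighborhood of $\theta^\dagger$, almost surely for all large $n$ its iterates eventually remain in that neighborhood.*

**Proof.** After standardization, the shape is $(s^*,1,0)$ with $s^*=(1-2w)/\sqrt{w(1-w)}\ge3/2$, and $\varepsilon\to0$ as $\mu\to0$.

We first show that $0<s_c<s^*$. Rescale to $k_3=1$, so that $k_4=(s^{*2}-2)/s^{*4/3}>1/7$. At $s=s^*$ we have $y=0$, hence $4a^3>\psi(y)$. At $s=0$ we have $y=1/3$, and (3) reads $2a^3+k_4a=1/3$. If $a^3\ge0.15$, the left side would exceed $0.3+1/14>1/3$. Hence
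$$4a^3<0.6<1-\nu/9=\psi(1/3).$$
So (4) holds strictly between $0$ and $s^*$, as claimed.

Take $\bar\delta$ from Theorem 2 with $\bar s=0$ and $B=1$. As $\mu\to0$, the initialization tends to $(0,\sqrt{2/\pi},0)$. By Lemma 7, the limiting recursion has $0<m_t<\bar\delta$ at some fixed time $t$. The EM map is jointly continuous in the iterate and the true parameters. So for small $\mu$, the iterate $\theta_t$ satisfies the assumptions of Theorem 2, and EM converges to $\theta^\dagger$.

For the last claim, let $\ell$ be the population log-likelihood. Take an arbitrarily small closed ball $U$ on which $\theta^\dagger$ is its unique maximizer. Take a smaller open ball $U'$ around $\theta^\dagger$ whose closure is mapped by $M$ into the interior of $U$. Some iterate $\theta_t\in U'$ satisfies $\ell(\theta_t)>\max_{U\setminus U'}\ell$.

The sample log-likelihood and the sample EM map converge almost surely, uniformly on compact parameter sets. For large $n$, the last two properties therefore hold for them too. The sample likelihood never decreases, so from time $t$ on the sample iterates cannot leave $U'$. ∎

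**Remark:** For $w=1/5$, solving $f(s)=0$ numerically gives $s^\dagger\approx-0.78$. As $\mu\to0$, EM thus assigns a weight of about $0.68$ to the right-hand component, whose true weight is $0.2$.

## 5. Modified EM with a Sixth Moment Condition

The remedy in [8] is to penalize a violated moment condition. Here conditions of order at most five do not help. Add to $\mathcal E(\theta)$ any continuous nonnegative penalty that vanishes when $r=0$. In the set $V$ around $s^\dagger$, the sum is $O(\varepsilon^{12})$ at $r=0$ and at least $c\varepsilon^{10}$ on the boundary, by (5) and Lemma 4(a). A spurious local minimum in $\theta$ therefore remains for every penalty weight. We use the sixth moment instead.

> **Algorithm 1: Two-start EM**
>
> **Input:** the standardized distribution $q$, reflected so that its third cumulant is positive, and an initial separation $m_0$.
>
> 1. Compute $s_c$ from the third and fourth cumulants of $q$, using (3) and (4).
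> 2. Run EM from $(s_c-1,m_0,0)$ and from $(s_c+1,m_0,0)$.
> 3. Return the limit whose sixth cumulant is closer to that of $q$.

**Theorem 4.** *For every generic shape there are $\bar\delta,c>0$ such that Algorithm 1 returns the ground truth whenever $2\varepsilon\le m_0\le\bar\delta$. The other run misses the sixth cumulant by at least $c\varepsilon^6$.*

**Proof.** The value $s_c$ is invariant under the scaling by $\varepsilon$, so step 1 finds it. By Theorem 2, one run converges to $\theta^*$ and the other to $\theta^\dagger$.

Two mixtures of two univariate Gaussians with the same first six moments are equal [14]. The shapes $\Gamma(s^*)$ and $\Gamma(s^\dagger)$ give distinct mixtures with the same first five moments, so their sixth cumulants differ. By Lemma 4 and homogeneity,
$$\kappa_6(\theta^\dagger)-\kappa_6(\theta^*)=\varepsilon^6\big(\kappa_6(\Gamma(s^\dagger))-\kappa_6(\Gamma(s^*))+O(\varepsilon)\big).\qquad∎$$

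Comparing likelihoods would select the same run. The moment condition has the advantage that it exposes a failed run on its own.

## 6. Conclusion

We showed that global convergence of EM for two Gaussians does not extend to unknown variances. For almost every shape and sufficient overlap, the population likelihood has a spurious maximum. Near the best single Gaussian, a critical weight separates its basin from that of the ground truth, and a standard initialization can fall on the wrong side. Our results concern heavily overlapping components, where the likelihood gap is small although the error in the weights is of constant order. We do not give a numerical threshold for the overlap, and we do not address well-separated components.
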